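# Three Tight Bounds for Online Max Coloring of Interval Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In max coloring, the nodes of a graph carry positive weights, a color costs as much as the heaviest node that receives it, and a proper coloring of minimum total cost is sought. We study the online problem on interval graphs, with intervals of arbitrary lengths.

In the Time Model, where intervals arrive in the order of their left endpoints, we prove that the best competitive ratio is exactly $4$ for deterministic algorithms and exactly $e$ for randomized algorithms. The previous lower bounds were $1.618$ and $\frac43$. In the List Model, where the order is arbitrary, we prove that the best randomized ratio is exactly $3e\approx 8.155$. The previous lower bound was $4$. The three matching upper bounds are due to Epstein and Levin. For deterministic algorithms in the List Model we raise the lower bound from $4$ to $\frac{256}{27}\approx 9.481$, which leaves a gap to the known upper bound of $12$. It follows that randomization helps in both models.

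We also determine the randomized ratios for every finite set of weights that is known in advance. In the Time Model the ratio equals that of online bidding on this set, and in the List Model it is three times as large.

## 1 Introduction

Let $G=(V,E)$ be a graph with node weights $w:V\to(0,\infty)$. In a proper coloring of $G$, the *cost of a color* is the largest weight of a node of this color. The max coloring problem asks for a proper coloring that minimizes the sum of these costs. Pemmaraju, Raman and Varadarajan [11] studied it on interval graphs as a model of memory management. An interval is the lifetime of a request, its weight is the amount of memory requested, and a color is a buffer that serves one request at a time.

In the online problem, closed intervals of the real line are presented one at a time. The algorithm sees the weight and both endpoints of an interval, and must then give it a permanent color that is not used by any earlier interval intersecting it. The cost of a color may grow as more intervals receive it. We use the two models of Epstein and Levin [5]. In the *Time Model* the left endpoints form a non-decreasing sequence. In the *List Model* the order is unrestricted.

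We write $\mathcal A$ for the cost of an online algorithm and $\mathrm{OPT}$ for the optimal offline cost. The competitive ratio of a deterministic algorithm is the supremum of $\mathcal A/\mathrm{OPT}$ over all inputs. For a randomized algorithm, $\mathcal A$ is replaced by its expectation, and the input does not depend on the random bits. The best ratio of a model is the infimum over all algorithms.

The offline problem on interval graphs has a 2-approximation [11] and a polynomial time approximation scheme [10]. The online problem without weights is also well understood. First-Fit is optimal in the Time Model. In the List Model, Kierstead and Trotter [7] showed that $3\omega-2$ colors are necessary and sufficient, where $\omega$ is the clique number, and Leonardi and Vitaletti [9] showed that randomization does not improve on the ratio $3$.

The weighted online problem was studied in [5]. The algorithms given there split the intervals into geometric weight classes and color each class with its own colors. This loses a factor of $4$ deterministically and a factor of $e$ with randomization. The lower bounds of [5] use two distinct weights and are far from these guarantees. We know of no published improvement of either side.

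The numbers $4$ and $e$ are the optimal ratios of *online bidding*, where one submits bids until one of them reaches an unknown threshold, and pays for all submitted bids (see Chrobak, Kenyon, Noga and Young [4]). This does not by itself give a lower bound for coloring. A failed bid is lost, whereas a cheap color can be given to a heavier interval for just the difference in cost. An expensive color can also serve light intervals for free. The algorithms of [5] never share a color between classes, and the question is whether such sharing can help.

**Our results:** We show that it cannot help in three of the four cases.

| Model | Algorithms | Lower bound of [5] | This paper | Upper bound of [5] |
|---|---|---|---|---|
| Time | deterministic | $1.618$ | $4$ | $4$ |
| Time | randomized | $4/3$ | $e$ | $e$ |
| List | randomized | $4$ | $3e$ | $3e$ |
| List | deterministic | $4$ | $256/27$ | $12$ |

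The last case is not settled. Still, $\frac{256}{27}>3e$, so randomized algorithms are strictly better than deterministic ones in both models, in contrast to the unweighted problem.

If the weights come from a known finite set $W$, we show that the best randomized ratios are $\beta(W)$ in the Time Model and $3\beta(W)$ in the List Model, where $\beta(W)$ is the randomized bidding ratio of $W$. Our constructions use intervals of very different lengths, and give no new bounds for unit intervals.

The two models require different arguments. In the Time Model we show that an algorithm can be forced to pay more, unless it already owns enough colors to serve some partition into weight classes separately. For the deterministic bound, the adversary repeatedly derives its weights from the current costs of the algorithm's colors, so that this is never the case. In the List Model we make the algorithm play a fresh bidding game, with three bids required instead of one, for each additional color of the offline solution.

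Section 2 recalls the upper bounds, and Section 3 contains the lower bounds.

## 2 Algorithms

We restate the algorithm of [5] in a form that also applies to restricted sets of weights.

A *bid set* is a set $B$ of positive numbers such that every possible weight $w$ has a smallest element of $B$ that is at least $w$. Denote this element by $\lceil w\rceil_B$, and let
$$\mathrm{pay}_B(w)=\sum_{b\in B,\ b\le\lceil w\rceil_B} b .$$
For $b\in B$, class $b$ consists of the intervals whose weight $w$ has $\lceil w\rceil_B=b$. The algorithm colors each class with its own colors, using First-Fit in the Time Model and the algorithm of [7] in the List Model. Let $\kappa=1$ in the Time Model and $\kappa=3$ in the List Model.

**Proposition 1** *If a random bid set $B$ satisfies $E(\mathrm{pay}_B(w))\le\beta w$ for every possible weight $w$, then the algorithm has competitive ratio at most $\kappa\beta$.*

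**Proof.** Fix an optimal coloring, and let $w_1,w_2,\dots$ be the costs of its colors. Suppose that it uses $n_b$ colors on class $b$. The algorithm then pays at most $\kappa n_b b$ for this class. If optimal color $i$ is used on class $b$, then $b\le\lceil w_i\rceil_B$. Hence
$$\mathcal A\le\kappa\sum_b n_b b\le\kappa\sum_i\mathrm{pay}_B(w_i).$$
Taking expectations completes the proof. ■

The set $\{2^j:j\in\mathbb Z\}$ gives $\beta=4$. The set $\{e^{j+u}:j\in\mathbb Z\}$, with $u$ uniform in $[0,1)$, gives $\beta=e$. These are the upper bounds of [5].

For a finite set of weights $W$, define
$$\beta(W)=\min\ \max_{w\in W}\frac{E(\mathrm{pay}_B(w))}{w},$$
where the minimum is over distributions on sets $B\subseteq W$ that contain $\max W$. Proposition 1 gives a randomized ratio of at most $\kappa\beta(W)$.

## 3 Lower bounds

In every construction we control the optimal cost by listing upper bounds on the costs of the offline colors. We call the offline colors *slots*, and reserve the word color for the online algorithm.

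**Definition 2** *A budget is a sequence $a=(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n>0$. We let $|a|=\sum_r a_r$, and write $a+w$ for the budget with one more entry $w$. A set of intervals fits $a$ if it has a proper coloring by slots $1,\dots,n$ in which every interval in slot $r$ has weight at most $a_r$.*

An input that fits $a$ has $\mathrm{OPT}\le|a|$, and it still fits if entries are increased or added. If two sets of intervals fit $a$ and no interval of one meets an interval of the other, then their union fits $a$.

A *division* of $n$ is a sequence of integers $0=r_0<r_1<\dots<r_m=n$. For a budget with $n$ entries, let
$$\Delta(a)=\min\sum_{i=1}^m r_i\,a_{r_{i-1}+1},$$
where the minimum is over all divisions of $n$. The $i$-th term is the cost of $r_i$ separate colors for a weight class that consists of the entries $r_{i-1}+1,\dots,r_i$.

We begin with three tools that are used in both models. The first is a form of the randomized lower bound for bidding [4].

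**Lemma 3** *For every $\varepsilon>0$ there is a budget $a$ with $\Delta(a)\ge(e-\varepsilon)|a|$. For every finite $W$ and every $\varepsilon>0$ there is a budget $a$ with entries in $W$ and $\Delta(a)\ge(\beta(W)-\varepsilon)|a|$.*

**Proof.** Let $a_1=1$ and $a_r=\frac1{r-1}$ for $2\le r\le n$, so that $|a|\le2+\ln n$. The terms of a division are $r_1,\frac{r_2}{r_1},\dots,\frac{r_m}{r_{m-1}}$, and their product is $n$. Since $x\ge e\ln x$ for all $x>0$, their sum is at least $e\ln n$. A large $n$ gives the first claim.

For the second claim, the minimax theorem gives a distribution $\mu$ on $W$ such that
$$\sum_{w\in W}\mu(w)\frac{\mathrm{pay}_B(w)}{w}\ge\beta(W)$$
for every $B\subseteq W$ that contains $\max W$. Let $a$ have $\lceil K\mu(w)/w\rceil$ copies of each $w\in W$. Then $|a|\le K+\sum_{w\in W}w$, and $\sum_r\mathrm{pay}_B(a_r)\ge K\beta(W)$ for every such $B$.

Given a division, let $B$ consist of $\max W$ and the numbers $a_{r_{i-1}+1}$. For $r_{i-1}<r\le r_i$ we have $\mathrm{pay}_B(a_r)\le\sum_{j\ge i}a_{r_{j-1}+1}$. Summing over $r$ gives
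$$K\beta(W)\le\sum_j r_j\,a_{r_{j-1}+1}.$$
Thus $\Delta(a)\ge K\beta(W)$, and a large $K$ gives the claim. ■

The second tool is a recurrence. For $k=1$ it underlies the deterministic lower bound for bidding [4], and for general $k$ it is known from searching on rays [2, 6, 8]. We include a proof.

**Lemma 4** *Let $k\ge1$ be an integer, let $\rho_k=(k+1)^{k+1}/k^k$, and let $1\le\rho<\rho_k$. If $0<S_1<\dots<S_m$ and*
$$S_{i+k}\le\rho\,(S_i-S_{i-1})\qquad\text{for }2\le i\le m-k,$$
*then $m$ is bounded by a function of $k$ and $\rho$.*

**Proof.** Assume $m\ge2k+2$ and put $y_i=S_{i-1}/S_i\in(0,1)$. The hypothesis says that $(1-y_i)\,y_{i+1}\cdots y_{i+k}\ge1/\rho$. Multiply these $m-k-1$ inequalities. For each $i$ with $k+2\le i\le m-k$, the product contains the factor $(1-y_i)y_i^k$, which is at most $1/\rho_k$. The remaining factors are at most $1$. Hence $(\rho_k/\rho)^{m-2k-1}\le\rho^k$. ■

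Note that $\rho_1=4$ and $\rho_3=\frac{256}{27}$.

A *strategy* is a deterministic rule that chooses the next interval, or stops, according to the colors given so far. Colors are named in the order of their first use. The third tool turns a strategy into a randomized lower bound by guessing the replies of the algorithm many times, as in [5, 9]. It requires one budget that is valid for all replies.

**Lemma 5** *Fix a model and a budget $a$. Suppose that a strategy presents a bounded number of intervals, that its input always fits $a$, and that it forces cost at least $L$ on every deterministic algorithm. Then every randomized algorithm has competitive ratio at least $L/|a|$, even on inputs that use only the weights of the strategy.*

**Proof.** The $i$-th interval has at most $i$ possible replies, so the family $\mathcal F$ of inputs that the strategy can produce is finite. Draw $T$ members of $\mathcal F$ independently and uniformly. Translate them into $T$ fixed disjoint ranges of the line, and present them from left to right. The result is a valid input of the model, and it fits $a$.

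Fix the random bits of the algorithm and the first $t-1$ members. The behavior of the algorithm in the $t$-th range is then that of a deterministic online algorithm. Against this algorithm the strategy produces some $\sigma\in\mathcal F$. With probability $1/|\mathcal F|$ the $t$-th member is $\sigma$, and then the intervals of this range alone cause cost at least $L$.

The expected cost is therefore at least $L\,(1-(1-1/|\mathcal F|)^T)$. Some fixed input attains this bound in expectation over the random bits. Let $T\to\infty$. ■

**The Time Model.** The input consists of *rounds*, each lying to the right of all earlier intervals. Within a round, light intervals are used to occupy expensive colors before heavier intervals arrive. Keeping badly placed requests while the others expire is a familiar idea in load balancing of temporary tasks [1]. The closest setting is the linear server hierarchy of Bar-Noy, Freund and Naor [3]. Here the algorithm also sees when each request expires.

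**Lemma 6** *Let $a$ be a budget with $n$ entries, and let $N(r)$ be the number of colors whose current cost is at least $a_r$. There is a strategy for a round that presents at most $n^2$ intervals, which fit $a$ and whose weights are entries of $a$, with the following property. Either the cost of the algorithm increases during the round, or there is a division of $n$ such that*
$$N(r_{i-1}+1)\ \ge\ r_1+\dots+r_i\qquad\text{for }1\le i\le m. \tag{1}$$

**Proof.** Sort the existing colors by non-increasing cost, breaking ties by first use, and identify each color with its position in this order. We end the round as soon as the cost of the algorithm increases. Until then, every interval of weight $a_r$ receives a color in $\{1,\dots,N(r)\}$.

The round has stages $r=n,n-1,\dots,1$, in this order. In each stage one interval is declared *kept*, and its color is denoted by $\pi_r$. Stage $r$ is played in a range $[x,y]$ that is contained in all previously kept intervals of the round and meets no other earlier interval. A color is *free at stage $r$* if it is none of $\pi_{r+1},\dots,\pi_n$.

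Among the free colors in $\{1,\dots,N(r)\}$, mark the last $r-1$, or all of them if there are fewer. Choose $x=y_0<y_1<\dots<y_r=y$. Present $[x,y_1],[x,y_2],\dots$, each of weight $a_r$, until one of them receives an unmarked color. These intervals receive distinct free colors, so this happens at some $[x,y_j]$ with $j\le r$. That interval is kept. The next stage is played in a closed subrange of $(y_{j-1},y_j]$ of positive length, so the left endpoints never decrease. Since $\pi_r$ is free and unmarked,
$$\text{at least $r$ colors in }\{\pi_r,\dots,N(r)\}\text{ are free at stage }r. \tag{2}$$

To see that the round fits $a$, put the kept interval of stage $r$ in slot $r$, and the other intervals of this stage in distinct slots among $1,\dots,r-1$. If the round ends early, treat its last interval as kept. Intervals of stages $s>r$ meet only if the one of stage $s$ is kept. That interval is in slot $s$, while the other is in a slot numbered at most $r$. Thus the coloring is proper.

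Suppose now that all stages are completed with no increase in cost. Let $r+Z(r)$ be the number of colors in $\{1,\dots,N(r)\}$ that are free at stage $r$. By (2), $Z(r)\ge0$.

Given $r$, let $s\ge r$ be the largest index such that $\pi_r,\dots,\pi_s$ are all at most $N(r)$. Consider the set $X$ that consists of the $r+Z(r)$ free colors just counted and the colors $\pi_{r+1},\dots,\pi_s$. It has $Z(r)+s$ elements, all at most $N(r)$. Hence
$$N(r)\ge Z(r)+s. \tag{3}$$
If $s<n$, then every color of $X$ is free at stage $s+1$ and is at most $N(s+1)$. Moreover $\pi_{s+1}>N(r)$, so (2) supplies $s+1$ further such colors outside $X$. Hence
$$Z(s+1)\ge Z(r)+s. \tag{4}$$

Start with $r_0=0$. As long as $r_{i-1}<n$, let $r_i$ be the index $s$ obtained for $r=r_{i-1}+1$. By (4) and induction, $Z(r_{i-1}+1)\ge r_1+\dots+r_{i-1}$. Now (3) gives (1). ■

**Theorem 7** *Every deterministic algorithm for online max coloring of interval graphs in the Time Model has competitive ratio at least $4$.*

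**Proof.** Fix $1<c<4$ and $1<q\le2$. We first show that if $n$ is large enough, then no division of $n$ satisfies
$$r_1+\dots+r_i\le c\,(r_{i-1}+1)\qquad\text{for }1\le i\le m. \tag{5}$$
Choose a positive integer $h$ with $\rho=c(1+1/h)<4$. Suppose that (5) holds, and put $S_i=r_1+\dots+r_i$. For $h\le i<m$ we have $r_i\ge h$, and so
$$S_{i+1}\le\rho\, r_i=\rho\,(S_i-S_{i-1}).$$
Lemma 4 with $k=1$, applied to $S_h,\dots,S_m$ if $m\ge h$, bounds $m$ in terms of $c$. Since $r_i\le c(r_{i-1}+1)$, this also bounds $n=r_m$. Fix an $n$ above this bound.

We play $T$ rounds, and compute a new budget before each one. Let $p_1\ge p_2\ge\dots$ be the current costs of the colors of the algorithm, followed by zeros. Define
$$a_r=\max\{1,\ q\,p_{\lceil cr\rceil}\}\qquad\text{for }1\le r\le n. \tag{6}$$
Then $a_r>p_{\lceil cr\rceil}$, and therefore $N(r)\le\lceil cr\rceil-1<cr$. A division satisfying (1) would satisfy (5). By Lemma 6, every round increases the cost of the algorithm.

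By induction, all weights have the form $q^j$ with an integer $j\ge0$. Each increase is thus at least $q-1$, and after $T$ rounds $\mathcal A\ge T(q-1)$.

No $p_j$ ever decreases, so no entry of (6) ever decreases. Consequently every round fits the budget computed from the final costs, and so does the whole input. For these costs,
$$\mathcal A=\int_0^\infty p_{\lceil x\rceil}\,dx\ \ge\ \sum_{r=1}^n\int_{c(r-1)}^{cr}p_{\lceil x\rceil}\,dx\ \ge\ c\sum_{r=1}^n p_{\lceil cr\rceil}.$$
It follows that $\mathrm{OPT}\le n+\frac qc\,\mathcal A$. Letting $T\to\infty$ shows that the competitive ratio is at least $c/q$, which can be made arbitrarily close to $4$. ■

In this proof the budget depends on the replies of the algorithm, so Lemma 5 does not apply. With a fixed budget we obtain the randomized bound.

**Theorem 8** *Every randomized algorithm for online max coloring of interval graphs in the Time Model has competitive ratio at least $e$. If the weights are restricted to a finite set $W$, the ratio is at least $\beta(W)$.*

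**Proof.** Fix a budget $a$, and play rounds with this budget as long as $\mathcal A<\Delta(a)$. Suppose that some division satisfies (1), and put $S_i=r_1+\dots+r_i$, with $S_0=0$. The colors in positions $S_{i-1}+1,\dots,S_i$ then each cost at least $a_{r_{i-1}+1}$, which gives $\mathcal A\ge\Delta(a)$.

Hence every round that is played increases the cost. The increase is at least the smallest positive difference between two of the numbers $0,a_1,\dots,a_n$, so the number of rounds is bounded. The input fits $a$, and Lemma 5 gives a lower bound of $\Delta(a)/|a|$. Both claims follow from Lemma 3. ■

**The List Model.** The construction now grows outward, and new intervals cover earlier ones. A point is *uncovered* if it lies in no interval presented so far.

**Definition 9** *For a set of colors $C$, a $C$-block is a range $[x,y]$, with $x<y$ both uncovered, that contains an interval of every color in $C$. The span of a family of blocks is the smallest range containing all of them.*

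A new interval that contains a $C$-block cannot receive a color of $C$. Every existing interval lies inside a given span or is disjoint from it.

The step of Kierstead and Trotter [7] turns four blocks into three new colors. A *phase* performs this step for every weight of a budget, from light to heavy, and only afterwards chooses a weight. The colors forced by this weight and by all lighter ones are retained, at the price of a single slot. The heavier intervals must be placed where later phases will not cover them.

**Lemma 10** *Let $a$ be a budget with $n$ entries, let $A$ be a budget that contains all entries of $a$, and let $M,U$ be positive integers. Suppose that there are $4nM(2U^3)^n$ pairwise disjoint $C$-blocks, that the intervals in their span fit $A$, and that the whole input fits $A+a_1$.*

*There is a strategy for a phase that presents a bounded number of intervals, whose weights are entries of $a$, such that the whole input continues to fit $A+a_1$. Unless the algorithm uses more than $U$ colors in total, the phase ends with sets $D_1,\dots,D_n$ of three colors each, such that the following hold for every $r$.*

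1. *The set $D_r$ is disjoint from $C$, and each of its colors was given to an interval of weight $a_r$.*
2. *There are $M$ pairwise disjoint $(C\cup D_r\cup\dots\cup D_n)$-blocks such that the intervals in their span fit $A+a_r$.*

**Proof.** We stop if the algorithm uses more than $U$ colors. Group the blocks, from left to right, into $M(2U^3)^n$ *cells* of $4n$ blocks, and split each cell into $n$ consecutive quadruples. Initially all cells are *live*. The phase has stages $r=n,n-1,\dots,1$, and stage $r$ starts with $M(2U^3)^r$ live cells.

In stage $r$ we do the following in every live cell, using intervals of weight $a_r$. Let $[x_1,y_1],\dots,[x_4,y_4]$ be its $r$-th quadruple, from left to right. Present $[x_1,y_1]$ and $[x_4,y_4]$. If they receive different colors, present $[y_1,x_4]$. Otherwise, present $[y_1,y_2]$ and $[y_2,x_4]$. In both cases the new intervals form a path and receive exactly three distinct colors. Each new interval contains a $C$-block, so these colors are outside $C$.

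There are at most $U^3$ sets of three colors. Choose $2M(2U^3)^{r-1}$ live cells that produced the same set, and call this set $D_r$. The left half of the chosen cells is *reserved for $r$*. Only the right half stays live. This describes the strategy and proves property 1.

We next show that the old intervals in the original span, together with any set of new intervals of weight at most $a_r$, fit $A+a_r$. The new intervals form disjoint paths, and two of them meet only in a common endpoint. All their endpoints were uncovered when the phase began. Thus each connected component of the old intervals either meets no new interval, or meets exactly one and is contained in it.

Take a coloring of the old intervals that fits $A$. Let $p$ be a slot of $A$ whose entry is $a_r$, and let $p'$ be the added slot, which has the same entry. Color the new intervals properly with $p$ and $p'$. In every old component that lies inside a new interval of slot $p$, move the intervals of slot $p$ to slot $p'$. The resulting coloring is proper and fits $A+a_r$.

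Taking $r=1$ shows that the intervals in the original span fit $A+a_1$ at all times. They meet no interval outside this span, so the whole input fits $A+a_1$.

For property 2, take $M$ cells reserved for $r$. They were chosen in each of the stages $n,\dots,r$, so each contains all colors of $C\cup D_r\cup\dots\cup D_n$. Enlarge the span of each of these cells slightly on both sides. The points not covered by old intervals form an open set, and all new intervals lie within spans of cells. Hence a small enough enlargement gives disjoint blocks and meets no further intervals.

All intervals of stages $r-1,\dots,1$ lie to the right of these blocks. The span of the blocks therefore contains only old intervals of the original span and new intervals of weight at most $a_r$. As shown above, these fit $A+a_r$. ■

The sets $D_r$ of a phase may intersect. For a color $z$ in their union, define its *value* by $v(z)=\max\{a_r:z\in D_r\}$. By property 1, the cost of $z$ is at least $v(z)$. The *gain* of index $r$ is
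$$g_r=\sum_{z\in D_r\cup\dots\cup D_n}v(z).$$
Every gain is at most $\Gamma=3na_1$.

Both remaining theorems use the following construction with $m$ phases. Let $U=\lceil m\Gamma/a_n\rceil$. Start with the empty input, $C=\emptyset$, $A=a$, and $(4n(2U^3)^n)^m$ disjoint empty blocks. After each phase, *select* an index $r$ by a rule to be specified. Continue with the blocks of property 2, replacing $C$ by $C\cup D_r\cup\dots\cup D_n$ and $A$ by $A+a_r$. The construction has two properties.

- The input always fits the budget formed by $a+a_1$ and the selected entries.
- If the construction stops because more than $U$ colors were used, then $\mathcal A\ge m\Gamma$. Otherwise $\mathcal A$ is at least the sum of the $m$ selected gains, since different phases add disjoint sets of colors to $C$.

**Theorem 11** *Every randomized algorithm for online max coloring of interval graphs in the List Model has competitive ratio at least $3e$. If the weights are restricted to a finite set $W$, the ratio is at least $3\beta(W)$.*

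**Proof.** Fix a budget $a$. We first show that in every completed phase
$$\sum_{r=1}^n g_r\ge3\Delta(a). \tag{7}$$
For a color $z$, let $f(z)$ and $\ell(z)$ be the smallest and the largest index $r$ with $z\in D_r$. Say that $z$ *covers* the indices $f(z),\dots,\ell(z)$. We have $v(z)=a_{f(z)}$, and $z$ contributes to $g_r$ exactly when $r\le\ell(z)$. The left side of (7) is thus $\sum_z\ell(z)\,a_{f(z)}$.

Every index is covered by at least three colors. We form three disjoint lists of colors by scanning $r=1,\dots,n$. Whenever a list has no color covering $r$, append to it an unused color that covers $r$. Such a color exists, because in each of the other two lists only the last color can cover $r$.

Let $z_1,z_2,\dots$ be one of the lists, and put $r_0=0$ and $r_i=\ell(z_i)$. This is a division of $n$. The color $z_i$ covers $r_{i-1}+1$, so $a_{f(z_i)}\ge a_{r_{i-1}+1}$. Each list therefore contributes at least $\Delta(a)$, which proves (7).

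To apply Lemma 5, we must select all indices about equally often. Let $t_r$ be the number of earlier phases in which $r$ was selected. We select an index that maximizes $g_r-t_r/\sqrt m$.

Since gains lie in $[0,\Gamma]$, the index $r$ is selected only if
$$t_r\le\min_s t_s+\Gamma\sqrt m\le\frac mn+\Gamma\sqrt m .$$
The input therefore always fits the fixed budget $a^*$ that consists of $\lceil m/n+\Gamma\sqrt m\rceil+3$ copies of $a$. For fixed $a$, we have $|a^*|=\frac mn|a|+O(\sqrt m)$.

A maximum is at least an average. By (7), the index selected after $t$ earlier phases satisfies
$$g_r-\frac{t_r}{\sqrt m}\ \ge\ \frac{3\Delta(a)}n-\frac{t}{n\sqrt m}.$$
Suppose that all phases are completed, and let $T_r$ be the final value of $t_r$. Summing over $t=0,\dots,m-1$ gives
$$\mathcal A\ \ge\ \frac{3m\Delta(a)}n+\frac1{\sqrt m}\left(\sum_r\frac{T_r(T_r-1)}2-\frac{m(m-1)}{2n}\right)\ \ge\ \frac{3m\Delta(a)}n-\frac{\sqrt m}2,$$
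where we used $\sum_rT_r=m$ and $\sum_rT_r^2\ge m^2/n$. If the construction stops early, the same bound follows from $\mathcal A\ge m\Gamma$ and $\Delta(a)\le na_1$.

Apply Lemma 5 with the budget $a^*$ and let $m\to\infty$. The competitive ratio is at least $3\Delta(a)/|a|$, and both claims follow from Lemma 3. ■

Against a deterministic algorithm there is no need to balance the selections.

**Theorem 12** *Every deterministic algorithm for online max coloring of interval graphs in the List Model has competitive ratio at least $\frac{256}{27}$.*

**Proof.** Fix $c>1$ and $q>1$ with $cq<\frac{256}{27}$, and let $a_r=q^{n-r}$ for $1\le r\le n$. We claim that if $n$ is large enough, then every completed phase has an index $r$ with $g_r\ge c\,a_r$.

Suppose that $g_r<c\,a_r$ for all $r$. Let $v_1\le v_2\le\dots$ be the values of the colors in $D_1\cup\dots\cup D_n$, and let $S_i=v_1+\dots+v_i$, with $S_0=0$. The set $D_r\cup\dots\cup D_n$ contains all these colors of value less than $a_r$. It also contains the three colors of $D_r$, whose values are at least $a_r$. Hence $g_r\ge S_{i+3}$ whenever at least $i$ colors have value less than $a_r$.

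Let $h$ be the number of colors of value less than $a_1$, so that $v_{h+1}=a_1$. For $1\le i\le h$, the number $qv_i$ is an entry $a_r$, and therefore
$$S_{i+3}\le g_r<cq\,v_i=cq\,(S_i-S_{i-1}). \tag{8}$$
Lemma 4 with $k=3$, applied to $S_1,\dots,S_{h+3}$, bounds $h$ independently of $n$. We also have $v_1\le g_n<c$, and (8) gives $v_{i+1}<cq\,v_i$ for $i\le h$. Thus
$$q^{n-1}=v_{h+1}\le c\,(cq)^h,$$
which is false for large $n$. This proves the claim.

Fix such an $n\ge4$, and in every phase select an index with $g_r\ge c\,a_r$. If all $m$ phases are completed, let $X\ge m$ be the sum of the selected entries. If the construction stops early, let $X=ma_1$, and note that $m\Gamma=3nX\ge cX$. In both cases
$$\mathcal A\ge cX\qquad\text{and}\qquad\mathrm{OPT}\le X+|a|+a_1 .$$
Letting $m\to\infty$ shows that the competitive ratio is at least $c$, which can be made arbitrarily close to $\frac{256}{27}$. ■

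Together with Proposition 1, the four theorems give the following.

**Corollary 13** *Consider online max coloring of intervals of arbitrary lengths. In the Time Model, the best deterministic ratio is $4$ and the best randomized ratio is $e$. In the List Model, the best randomized ratio is $3e$, and the best deterministic ratio lies in $[\frac{256}{27},12]$. For a known finite set of weights $W$, the best randomized ratios are $\beta(W)$ in the Time Model and $3\beta(W)$ in the List Model.*

## 4 Concluding remarks

Corollary 13 explains the randomized lower bounds of $\frac43$ and $4$ in [5]. They use the weights $\frac12$ and $1$, and $\beta(\{\frac12,1\})=\frac43$, so both are exact for these weights.

We were not able to determine the deterministic ratio of the List Model. The constant $\frac{256}{27}$ is the limit of our accounting, which treats each phase separately. Indeed, index colors by the integer powers of $\frac43$, and let $D_r$ consist of the three smallest powers that are at least $a_r$. Then $g_r\le\frac{256}{27}a_r$ for every $r$. A lower bound of $12$ would have to exploit the interaction between several slots.

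The ratios for unit intervals also remain open in both models, since both of our constructions depend on deeply nested intervals.

## References

[1] Y. Azar, A. Z. Broder, and A. R. Karlin. On-line load balancing. *Theoretical Computer Science*, 130(1):73–84, 1994.

[2] R. A. Baeza-Yates, J. C. Culberson, and G. J. E. Rawlins. Searching in the plane. *Information and Computation*, 106(2):234–252, 1993.

[3] A. Bar-Noy, A. Freund, and J. Naor. On-line load balancing in a hierarchical server topology. *SIAM Journal on Computing*, 31(2):527–549, 2001.

[4] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4):455–478, 2008. See also arXiv:cs/0504103.

[5] L. Epstein and A. Levin. On the max coloring problem. *Theoretical Computer Science*, 462:23–38, 2012. Extended abstract in *Proc. WAOA 2007*.

[6] S. Gal. *Search Games*. Academic Press, 1980.

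[7] H. A. Kierstead and W. T. Trotter. An extremal problem in recursive combinatorics. *Congressus Numerantium*, 33:143–153, 1981.

[8] A. Kupavskii and E. Welzl. Lower bounds for searching robots, some faulty. In *Proc. PODC 2018*.

[9] S. Leonardi and A. Vitaletti. Randomized lower bounds for online path coloring. In *Proc. RANDOM 1998*, pages 232–247.

[10] T. Nonner. Clique clustering yields a PTAS for max-coloring interval graphs. In *Proc. ICALP 2011*.

[11] S. V. Pemmaraju, R. Raman, and K. R. Varadarajan. Buffer minimization using max-coloring. In *Proc. SODA 2004*, pages 562–571.
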